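# How Large a Sketch Does EPSI Need? The Smallest Eigengap or an Average of All of Them?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Error-Powered Sketched Inverse Iteration (EPSI) of Xu and Lu uses a sketch to precondition the computation of leading eigenvectors. Its convergence factor is bounded by the sketching error divided by the eigengap. We show that one vector of memory, with a coefficient read off from the sketch, changes this law. From a single Gaussian sketch of size $s$, the modified iteration converges locally to the top-$k$ eigenspace with factor $O(\sqrt{d/s})$, up to a logarithm of $k$ and of the failure probability, where
$$d=\sum_{j>k}\frac{\lambda_j^2}{(\lambda_k-\lambda_j)^2}.$$
A Nyström sketch allows a still smaller $d$. For the top eigenvector we give a global version. If no single term dominates $d$ and $d/s$ tends to a limit in $(0,1)$, a damped version has factor at most $\sqrt{d/s}+o(1)$, and this is attained. The sketch can be polynomially smaller than the size needed to build *any* preconditioner with bounded condition number.

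## 1 Introduction

Sketch-and-precondition solvers for least squares obey a simple law. With $n$ unknowns and a Gaussian sketch of $s$ rows, the error asymptotically contracts by $\sqrt{n/s}$ per step, whatever the data [OPA19, LP20].

Xu and Lu [XL25] carried the paradigm over to low-rank approximation. Let $A$ be positive semidefinite with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Given an approximation $\hat A$, their method EPSI is
$$u_{t+1}\propto(\theta I-\hat A)^{-1}(A-\hat A)u_t ,$$
where $\theta$ is the Rayleigh quotient of $u_t$. They shift the sketch so that $A-3\eta I\preceq\hat A\preceq A-\eta I$, and their block version has local factor $O(\eta/(\lambda_k-\lambda_{k+1}))$. This bound pairs the largest error of the sketch with the smallest gap, although a random error has no reason to line up with that gap. We ask:

> *What is the counterpart of the $\sqrt{n/s}$ law for eigenvectors, and does some shift of the sketch make EPSI attain it?*

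The counterpart is $\sqrt{d/s}$. No shift attains it in general, but one extra term does. Write EPSI in Woodbury form, with $n\times s$ sketch matrices $X,Y$, a small matrix $T$, and the residual $r_t=(A-\theta I)u_t$. Our iteration, **Mem-EPSI**, is
$$p_{t+1}=T^{-1}\big(\theta^{-1}X^\top r_t+\underbrace{a\,p_t}_{\text{memory}}\big),\qquad u_{t+1}=u_t+\theta^{-1}(r_t+Yp_{t+1}).\tag{1}$$
The case $a=0$ is EPSI. Every eigenvector with $\theta\neq0$, together with $p=0$, is still a fixed point.

| | Rows in the sketch ($k=1$) | $\lambda_j=1-\sqrt{(j-1)/n}$ |
|---|---|---|
| EPSI [XL25], sufficient | $n\lambda_1^2/(\lambda_1-\lambda_2)^2$ | $n^2$ |
| Any fixed preconditioner, necessary | $m\lambda_1/(\lambda_1-\lambda_2)$ | $n^{3/2}$ |
| **Mem-EPSI**, sufficient | $\sum_{j>1}\lambda_j^2/(\lambda_1-\lambda_j)^2$ | $n\log n$ |

*Table 1. Size of a Gaussian row sketch that gives a constant convergence factor or condition number, up to constants. Here $m$ counts the eigenvalues in $[\lambda_1/4,3\lambda_1/4]$. The last two rows are proved below.*

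### 1.1 Contribution

- We prove a non-asymptotic convergence factor for the top-$k$ eigenspace (Theorem 4). It involves neither the ambient dimension nor the gaps among $\lambda_1,\dots,\lambda_k$. For $k=1$ we remove the need for a good start (Corollary 6).
- For the Nyström sketch, a root-mean-square of inverse gaps replaces the largest inverse gap in [XL25]. The Frobenius norm of the spectral tail replaces its trace (Corollary 5).
- We identify the leading constant, using a step size computed from the sketch (Theorem 7).
- We show that no choice of $\hat A$ gives this rate without memory (Proposition 8).

### 1.2 Preliminary

**Sketches.** We treat both sketches used in [XL25]. The matrices $S$ (with $s$ rows) and $\Omega\in\mathbb R^{n\times s}$ have independent $N(0,1/s)$ entries.

- *Row sketch* of $A=D^\top D$: set $X=Y=(SD)^\top$, $W=0$ and $\tau=0$.
- *Nyström sketch* with a parameter $\tau\ge0$: set $Y=A\Omega$, $X=\Omega+\tau Y$ and $W=\tau\Omega^\top Y$.

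In both cases, rotation invariance gives independent $g_j\sim N(0,I_s)$ such that, for every function $\varphi$,
$$X^\top\varphi(A)Y=\frac1s\sum_j\lambda_j(1+\tau\lambda_j)\varphi(\lambda_j)\,g_jg_j^\top,\qquad W=\frac\tau s\sum_j\lambda_jg_jg_j^\top.\tag{2}$$
We count the sketch size and the products with $A$, in exact arithmetic.

**Preconditioned and sketched eigensolvers.** The classical theory [AKN+17] and its refinement [AKSV24] assume a spectrally equivalent preconditioner. The analyses of Nyström preconditioning [FTU23] and of sketch-preconditioned LOBPCG for smallest singular vectors [EPN26] establish such an equivalence. Proposition 8 shows that it can be unavailable at our sketch sizes. The method of [CD26] runs power iterations on the sketch itself. The shift search in Corollary 6 follows Garber and Hazan [GH15].

**Debiasing and message passing.** Sketched inverses are biased, and a scalar shift removes the bias asymptotically. Our rule for computing that shift is the empirical Marchenko–Pastur equation of Romanov, Zhang and Pilanci [RZP24], who average many independent sketches. Hessian sketching below the usual effective dimension is the subject of [FT26]. The memory term is modelled on the Onsager correction of approximate message passing [DMM09]. The usual analysis there fixes the number of steps and lets the dimension grow, whereas we need all steps at a finite size.

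**Zero-free characteristic polynomials.** We bound a spectral radius through the second moment of a characteristic polynomial. We take this idea from Bordenave, Chafaï and García-Zelada [BCG22] and Mohanty and Rajaraman [MR25]. Writing such moments as low-dimensional integrals is a standard duality [BH01]. What we add is a bound for arbitrary complex weights that is uniform in $n$ and $s$.

**Notation.** We scale so that $\|A\|\le1$. Write $A=V_1\Lambda_1V_1^\top+V_2\Lambda_2V_2^\top$, where $V_1=[v_1,\dots,v_k]$ holds the top $k$ eigenvectors. The letters $c,C$ denote positive absolute constants, and $\operatorname{sym}Z=(Z+Z^\top)/2$. We use Gaussian hypercontractivity [Jan97, Ch. 5]: a polynomial $P$ of degree at most $m$ in Gaussian variables satisfies $\|P\|_{L^q}\le(q-1)^{m/2}\|P\|_{L^2}$ for $q\ge2$.

## 2 Error-Powered Sketched Inverse Iteration with Memory

For a symmetric $s\times s$ matrix $H$, let $\operatorname{cal}(H)$ be the unique real $w$ with
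$$H+wI\succ0,\qquad \operatorname{tr}(H+wI)^{-1}=s.$$
This function is decreasing in the Loewner order and satisfies $\operatorname{cal}(H+xI)=\operatorname{cal}(H)-x$. It is therefore 1-Lipschitz, and $\operatorname{cal}(0)=1$.

> **Algorithm: Mem-EPSI step at a shift $\theta>0$.** Put $H=W-X^\top Y/\theta$, $w_0=\operatorname{cal}(W)$ and $w_1=\operatorname{cal}(H)$. Apply (1) with $T=H+w_1I$ and $a=w_1-w_0$.

If $w_1$ is replaced by $w_0$, the Woodbury identity turns (1) into EPSI with $\hat A=Y(W+w_0I)^{-1}X^\top$. For the row sketch this is $(SD)^\top SD$. For the Nyström sketch with $\tau>0$ it is the regularized Nyström formula $Y(\Omega^\top Y+\tau^{-1}w_0I)^{-1}(Y+\tau^{-1}\Omega)^\top$.

### 2.1 Convergence Analysis at a Fixed Shift

Fix $\theta>\|A\|$ and apply the step to a linear system $(\theta I-A)u=y$, with $r_t=y-(\theta I-A)u_t$. The error $e_t$ satisfies $r_t=(A-\theta I)e_t$. So $(e_t,p_t)$ is multiplied at each step by $J=B_1^{-1}B_0$, where
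$$B_1=\begin{pmatrix}\theta I&-Y\\-X^\top&W+w_1I\end{pmatrix},\qquad B_0=\begin{pmatrix}A&0\\-X^\top&aI\end{pmatrix}.$$

**Proof Sketch.** The characteristic polynomial of $J$ is a restriction of an entire function $f$ of $n+1$ variables. Lemma 1 bounds $f$ on a Euclidean ball, which is why a sum of squares governs the rate. Lemma 2 deduces that $f$ has no zeros on a smaller ball. The data-dependent shifts $w_0,w_1$ correspond to critical points of $f$, so the Schwarz lemma controls them.

For $\kappa\in\mathbb C^n$ and $\xi\in\mathbb C$, define
$$w=1-\frac1s\sum_j\kappa_j+\frac\xi{\sqrt s},\qquad \Phi(\kappa,\xi)=wI+\frac1s\sum_j\frac{\kappa_j}{1-\kappa_j}g_jg_j^\top,$$
$$f(\kappa,\xi)=e^{s(1-w)}\prod_j(1-\kappa_j)\,\det\Phi(\kappa,\xi).$$
A determinant is affine along rank-one directions, so $f$ is entire. Moreover,
$$\partial_\xi\log f=(\operatorname{tr}\Phi^{-1}-s)/\sqrt s.\tag{3}$$

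**Lemma 1 (Second moment).** *If $\varepsilon=1-\|\kappa\|^2/s>0$, then $\mathbb E|f(\kappa,\xi)|^2\le C\varepsilon^{-3}e^{2|\xi|^2/\varepsilon}$.*

The proof is in Appendix A.

**Lemma 2 (Zero-free ball).** *Let $\alpha,\beta\in\mathbb R^n$, $\delta\in(0,1)$ and $L=\log(8/\delta)$. Let $\mathcal B$ be the ball $\|\kappa\|\le c\sqrt s/L$ in the complex span of $\alpha,\beta$. With probability at least $1-\delta/4$, the following hold for all $\kappa\in\mathcal B$.*

1. *For $|\xi|\le1/2$ we have $|f|\ge1/2$, and $\|\Phi^{-1}\|_F^2\le Cs/\delta$ wherever $\Phi$ is defined.*
2. *The function $\partial_\xi f(\kappa,\cdot)$ has exactly one zero $\xi_*(\kappa)$ in $|\xi|<1/8$, and $\xi_*$ is holomorphic.*
3. *If $\kappa$ is real with all $\kappa_j<1$, then $\Phi(\kappa,\xi_*(\kappa))$ is positive definite and its inverse has trace $s$.*

*Proof.* Take a real orthogonal basis $\kappa',\kappa''$ of the span, each of norm $\sqrt s/2$. Drop variables if the span has smaller dimension. Expand
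$$f(x\kappa'+y\kappa'',\xi)=\sum f_{ijl}\,x^iy^j\xi^l.$$
Lemma 1 and Cauchy's formula on $|x|=|y|=1$, $|\xi|=2$ give $\|f_{ijl}\|_{L^2}\le C2^{-l}$. Each $g_jg_j^\top$ comes with a factor $\kappa_j$, so $f_{ijl}$ has degree at most $2(i+j)$ in the Gaussians. With $q=L$, hypercontractivity gives $\|f_{ijl}\|_{L^q}\le CL^{i+j}2^{-l}$.

Summing over $i+j\ge1$, the supremum of $|f(\kappa,\xi)-f(0,\xi)|$ over $\kappa\in\mathcal B$, $|\xi|\le1$ has $L^q$ norm at most $Cc$. For small $c$, Markov's inequality bounds it by $1/20$, except with probability $e^{-L}=\delta/8$.

Now $f(0,\xi)=e^{-\sqrt s\xi}(1+\xi/\sqrt s)^s$ has modulus at least $e^{-1/4}>3/4$ for $|\xi|\le1/2$. Hence $|f|\ge1/2$ there. The derivative $\partial_\xi f(0,\xi)=-\xi f(0,\xi)/(1+\xi/\sqrt s)$ has modulus at least $1/12$ on $|\xi|=1/8$. On that circle, Cauchy's estimate bounds its difference from $\partial_\xi f(\kappa,\xi)$ by $\frac87\cdot\frac1{20}<\frac1{12}$. Rouché's theorem gives a unique simple zero, which proves (2).

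For real $\kappa$ this zero is real, by uniqueness. If all $\kappa_j<1$, the real symmetric matrices $\Phi(t\kappa,\xi_*(\kappa))$, $0\le t\le1$, are continuous in $t$, nonsingular, and positive definite at $t=0$. Together with equation (3), this proves the third claim.

To bound the inverse, append a weight $\kappa_0=\sqrt s/2$ and a new Gaussian vector $g_0$. Then
$$f\big((\kappa_0,\kappa),\xi+\tfrac12\big)=(1-\kappa_0)f+\frac{\kappa_0}s\,g_0^\top(f\Phi^{-1})g_0 .$$
So $f\Phi^{-1}$ is entire, and the variance of this expression over $g_0$ is $\|f\Phi^{-1}\|_F^2/(2s)$. Lemma 1 gives $\mathbb E\|f\Phi^{-1}\|_F^2\le Cs$ on the torus used above. By Cauchy's formula, the supremum of $\|f\Phi^{-1}\|_F^2$ over $\kappa\in\mathcal B$, $|\xi|\le1$ also has mean at most $Cs$. Markov's inequality finishes the first claim. ∎

The relevant weights are
$$\alpha_j=\frac{\tau\lambda_j}{1+\tau\lambda_j},\qquad\beta_j=\frac{\lambda_j}{(1+\tau\lambda_j)(\theta-\lambda_j)}.$$

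**Lemma 3 (Mem-EPSI with a fixed shift).** *Let $\|A\|<\theta\le5$ and $\rho,\delta\in(0,1/2]$. Put $L=\log(8/\delta)$ and $M=2ns(1+\tau)/(\theta\rho\delta)$. If*
$$s\ge CL^2\max\{\|\alpha\|^2,\ \|\beta\|^2/\rho^2\},$$
*then with probability at least $1-\delta$ we have $\|J^t\|\le M^C\rho^t$ for all $t\ge0$.*

*Proof.* Put $\kappa(z)=\alpha-z\beta$ and
$$B(z)=B_1-(1-z)B_0=\begin{pmatrix}\theta I-(1-z)A&-Y\\-zX^\top&W+(w_0+za)I\end{pmatrix}.$$
We have $\theta-(1-z)\lambda_j=(\theta-\lambda_j)(1+\tau\lambda_j)(1-\kappa_j(z))$. By (2),
$$W-zX^\top(\theta I-(1-z)A)^{-1}Y=\frac1s\sum_j\frac{\kappa_j(z)}{1-\kappa_j(z)}g_jg_j^\top.\tag{4}$$
This matrix is $W$ at $z=0$ and $H$ at $z=1$.

For $i=0,1$, define $\xi_i$ by $w(\kappa(i),\xi_i)=w_i$, and put $\xi(z)=\xi_0+z(\xi_1-\xi_0)$. Since $w$ is affine, the Schur complement of the first block of $B(z)$ is $\Phi(\kappa(z),\xi(z))$. Therefore
$$\det B(z)=e^{s(w_0+za-1)}\,f(\kappa(z),\xi(z))\prod_j(\theta-\lambda_j)(1+\tau\lambda_j).\tag{5}$$

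Work on the event of Lemma 2, and assume also $\sum_j\|g_j\|^2\le2ns/\delta$, which fails with probability at most $\delta/2$. Put $R=4/\rho$. The hypothesis gives $\kappa(z)\in\mathcal B$ for $|z|\le R$. By the third claim of Lemma 2 and the uniqueness of $\operatorname{cal}$, we have $\xi_i=\xi_*(\kappa(i))$.

The function $\xi_*(\kappa(z))-\xi_0$ is holomorphic, vanishes at $0$, and is bounded by $1/4$. The Schwarz lemma gives $|\xi_1-\xi_0|\le1/(4R)$. Thus $|\xi(z)|\le3/8$ for $|z|\le R$, and $B(z)$ is invertible there by (5). It follows that
$$(I-\zeta J)^{-1}=B(1-\zeta)^{-1}B_1$$
is holomorphic for $|\zeta|\le2/\rho$.

Choose a radius $r\in[1/\rho,2/\rho]$ at distance at least $1/(4n\rho)$ from every $\theta/\lambda_j$. On $|\zeta|=r$ we have $|\theta-\zeta\lambda_j|\ge\theta/(12n)$. Indeed, this follows from the choice of $r$ if $\theta/\lambda_j\le3/\rho$, and otherwise $r\lambda_j\le2\theta/3$. The block inverse formula and the first claim of Lemma 2 now give $\|(I-\zeta J)^{-1}\|\le M^C$ on this circle. Cauchy's estimate yields $\|J^t\|\le M^Cr^{-t}$. ∎

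### 2.2 Mem-EPSI for Computing $k$-SVD

#### 2.2.1 The Block Iteration

Like Lazy-EPSI [XL25], the block method combines Rayleigh–Ritz with a deflated sketch. It deflates the whole current subspace at once.

> **Algorithm 1.** Start from an orthonormal $U\in\mathbb R^{n\times k}$ and $P=0\in\mathbb R^{s\times k}$. Repeat:
>
> 1. Diagonalize $U^\top AU=Q\operatorname{diag}(\theta_i)Q^\top$. Replace $(U,P)$ by $(UQ,PQ)$, with columns $u_i,p_i$.
> 2. Put $\Pi=I-UU^\top$ and $W_U=\tau\operatorname{sym}(\Omega^\top\Pi Y)$, or $W_U=0$ for the row sketch.
> 3. For each $i$, put $H_i=W_U-\operatorname{sym}(X^\top\Pi Y)/\theta_i$, $\ T_i=H_i+\operatorname{cal}(H_i)I$ and $a_i=\operatorname{cal}(H_i)-\operatorname{cal}(W_U)$.
> 4. For each $i$, put $r_i=Au_i-\theta_iu_i$. Set $p_i\leftarrow T_i^{-1}(X^\top r_i/\theta_i+a_ip_i)$, and then $u_i\leftarrow u_i+(r_i+\Pi Yp_i)/\theta_i$.
> 5. Set $U\leftarrow U(U^\top U)^{-1/2}$.

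**Cost.** The matrices $X^\top Y$ and $\Omega^\top Y$ are formed once. A step then takes $k$ products with $A$, $O(k(ns+nk+s^3))$ operations, and the solution of $k+1$ monotone scalar equations.

#### 2.2.2 Convergence Rate

Assume $\lambda_k>\lambda_{k+1}$ and put
$$d=\sum_{j>k}\frac{\lambda_j^2}{(1+\tau\lambda_j)^2(\lambda_k-\lambda_j)^2},\qquad d_0=\sum_{j>k}\alpha_j^2.$$
For $\tau=0$ we have $d_0=0$, and $d$ is the quantity in the abstract.

**Theorem 4 (Convergence rate of Mem-EPSI).** *Let $\rho,\delta\in(0,1/2]$, $L=\log(8k/\delta)$ and $M=2ns(1+\tau)/(\lambda_k\rho\delta)$. Suppose that*
$$s\ge C_0L^2\max\{d_0,\ d/\rho^2\},$$
*where $C_0$ is an absolute constant. With probability at least $1-\delta$, every start with $\|V_2^\top U_0\|_F\le M^{-C}$ satisfies*
$$\|V_2^\top U_t\|_F\le M^C\rho^t\,\|V_2^\top U_0\|_F\qquad(t\ge0).$$

*Proof.* The pair $(V_2^\top X,V_2^\top Y)$ is a sketch of $\Lambda_2$ of the same kind. Apply Lemma 3 to it at each shift $\lambda_1,\dots,\lambda_k$, with failure probability $\delta/(2k)$. At these shifts $\|\beta\|^2\le d$. Call the resulting matrices $J_1,\dots,J_k$. Assume also $\sum_{j\le n}\|g_j\|^2\le2ns/\delta$. Below, $O(\cdot)$ hides fixed powers of $M$.

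The algorithm is unaffected by a common rotation of $(U,P)$ from the right. Choose the representative with $V_1^\top U$ symmetric positive definite. Put $E=V_2^\top U$ and $x=(E,P)$, with Frobenius norm $\|x\|$, and suppose $\|x\|\le M^{-C}$. Then
$$V_1^\top U=I+O(\|x\|^2),\qquad\Theta:=U^\top AU=\Lambda_1+O(\|x\|^2),\qquad\Pi=V_2V_2^\top+O(\|x\|),$$
$$AU-U\Theta=V_2(\Lambda_2E-E\Lambda_1)+O(\|x\|^2).$$

Let $G(\Pi,\theta)$ be the linear map in step 4 that sends $(r_i,p_i)$ to the increment of $u_i$ and the new $p_i$. Since $\operatorname{cal}$ is 1-Lipschitz and $\|T_i^{-1}\|\le s$, the map $G$ is $O(1)$-bounded and $O(1)$-Lipschitz for $\theta\ge\lambda_k/2$.

Let $Z$ be $AU-U\Theta$ stacked on $P$, and let $q_i$ be the eigenvectors of $\Theta$. After undoing the rotation $Q$, the increment $\Delta$ of $U$, stacked on the new $P$, equals $\sum_iG(\Pi,\theta_i)Zq_iq_i^\top$. With $\mathbf e_j$ the coordinate vectors, its difference from $\sum_jG(V_2V_2^\top,\lambda_j)Z\mathbf e_j\mathbf e_j^\top$ is
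$$\sum_{i,j}\big(G(\Pi,\theta_i)-G(V_2V_2^\top,\lambda_j)\big)Zq_i\,(q_i^\top\mathbf e_j)\,\mathbf e_j^\top .$$
This is $O(\|x\|^2)$, because $(\theta_i-\lambda_j)q_i^\top\mathbf e_j=q_i^\top(\Theta-\Lambda_1)\mathbf e_j$. No gap inside $\Lambda_1$ is used.

Also $\Delta=\Pi\Delta$ and $\|V_1^\top\Pi\|=\|E\|$. So step 5 and the new choice of representative each change $x$ by $O(\|x\|^2)$.

Let $\mathcal J$ apply $J_j$ to column $j$. We have shown that, for some $M_1=M^{C}$,
$$\|\mathcal J^t\|\le M_1\rho^t,\qquad\|x_{t+1}-\mathcal Jx_t\|\le M_1\|x_t\|^2\quad\text{whenever }\|x_t\|\le1/M_1.$$
Suppose $\|x_0\|\le\rho/(8M_1^3)$ and $\|x_i\|\le2M_1\rho^i\|x_0\|$ for all $i<t$. Then
$$\|x_t\|\le M_1\rho^t\|x_0\|+\sum_{i<t}4M_1^4\rho^{t-1+i}\|x_0\|^2\le2M_1\rho^t\|x_0\|.$$
Induction completes the proof. ∎

**Corollary 5 (Nyström sketch).** *Let $\ell=\lfloor s/(2C_0L^2)\rfloor\ge1$. Choose $\bar\eta>0$ with $\bar\eta^2\ge\ell^{-1}\sum_{j>k+\ell}\lambda_j^2$, and set $\tau=1/\bar\eta$. Then Theorem 4 holds for every $\rho\in(0,1/2]$ with*
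$$\rho\ge\bar\eta\,\Big(\sum_{j>k}\frac{\pi_j}{(\lambda_k-\lambda_j)^2}\Big)^{1/2},\qquad\text{where }\ \pi_j=\frac{\alpha_j^2}{2\ell}\le\frac1{2\ell},\quad\sum_{j>k}\pi_j\le1.$$

*Proof.* Since $\alpha_j\le\min\{1,\lambda_j/\bar\eta\}$, we have $d_0\le2\ell\le s/(C_0L^2)$. Also $d=\bar\eta^2\sum_{j>k}\alpha_j^2/(\lambda_k-\lambda_j)^2$. ∎

**Remark.** The factor in [XL25] is $\eta/(\lambda_k-\lambda_{k+1})$, with $\eta$ of order $\lambda_\ell+\ell^{-1}\sum_{j\ge\ell}\lambda_j$. The smallest admissible $\bar\eta$ is at most this quantity. In addition, an isolated small gap is now discounted by $\sqrt\ell$. The price is that $\ell$ is about $s/(2C_0L^2)$ rather than $s/2$, which can outweigh the gain when the spectrum decays exponentially.

**Corollary 6 (Global convergence).** *Let $k=1$, let $\rho,\delta\in(0,1/2]$, and let a bound $0<\gamma\le\lambda_1-\lambda_2$ be known. Let $d_\gamma$ be $\sum_{j\ge1}\beta_j^2$ at $\theta=\lambda_1+\gamma$. Put $L=\log(8\log_2(2/\gamma)/\delta)$ and $M=2ns(1+\tau)/(\gamma\rho\delta)$. One sketch of size*
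$$s\ge CL^2\max\{d_0+1,\ d_\gamma/\rho^2\}$$
*and $O\big(\log^3M+\log(1/\epsilon)/\log(1/\rho)\big)$ further products with $A$ give a unit vector $u$ with $\|V_2^\top u\|\le\epsilon$, with probability at least $1-\delta$.*

Here $d_\gamma=O(d)$ if $\gamma$ is comparable to $\lambda_1-\lambda_2$ and $\lambda_2\ge\lambda_1/2$.

*Proof.* Let $h$ run through $1,\frac12,\frac14,\dots$ until $h\in[\gamma,2\gamma)$. We maintain a shift $\sigma\in h\mathbb Z$ with $h\le\sigma-\lambda_1\le4h$, starting from $\sigma=2$. These shifts lie in a deterministic set of at most $4\log_2(2/\gamma)$ numbers, so Lemma 3 holds at all of them by a union bound. Hence $O(\log M)$ steps of (1), started from zero, apply a linear map that approximates $(\sigma I-A)^{-1}$ to relative error $M^{-C'}$, for any fixed $C'$.

Draw a uniform unit vector $y$. With probability at least $1-\delta/3$ we have $|v_1^\top y|\ge c\delta/\sqrt n$. Apply the approximate inverse $q=\lceil C\log M\rceil$ times to $y$. The norm of the result, raised to the power $-1/q$, is $\sigma-\lambda_1$ up to a factor $1\pm\frac18$. This gives an estimate $\tilde\lambda$ with $|\tilde\lambda-\lambda_1|\le h/2$. Any point of $\frac h2\mathbb Z\cap[\tilde\lambda+h,\tilde\lambda+\frac32h]$ is a valid next shift.

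At the last shift, $(\sigma-\lambda_1)/(\sigma-\lambda_2)\le8/9$. So $O(\log M)$ applications of the approximate inverse bring $y$ into the neighbourhood of Theorem 4. That theorem applies because $d\le4d_\gamma$, and it covers all starts in the neighbourhood simultaneously. ∎

To find the leading constant, we damp step 4. Both $u$ and $p$ move only a fraction $\omega=s/\operatorname{tr}T^{-2}$ of the way to their new values. For $k=1$, the proof of Theorem 4 shows that the linearization at $v_1$ is $(1-\omega)I+\omega J_1$, with $\omega$ evaluated at $v_1$.

**Theorem 7 (The $\sqrt{d/s}$ law).** *Let $k=1$ and $\tau=0$. Consider any sequence of problems with*
$$s\to\infty,\qquad d/s\to b\in(0,1),\qquad\lambda_2^2/(\lambda_1-\lambda_2)^2=o(s).$$
*Then $\omega\to1-b$, and the spectral radius of $(1-\omega)I+\omega J_1$ is at most $\sqrt b+o(1)$, both in probability. If $\lambda_2=\dots=\lambda_n$, the spectral radius converges to $\sqrt b$.*

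The proof is in Appendix B.

**Remark.** No relation between $n$ and $s$ is assumed. In the proportional spiked covariance model, $b<1$ is exactly the condition for $\lambda_1$ to produce an outlier in the spectrum of $(SD)^\top SD$ [BY12]. In that model, the damped iteration converges locally as soon as the top eigenvalue is visible in the sketch.

## 3 Mem-EPSI as Message Passing

For the row sketch, the matrix $N=-B(0)^{-1}B_0$ describes the recursion
$$p_{t+1}=Y^\top e_t-ap_t,\qquad e_{t+1}=(\theta I-A)^{-1}(Yp_{t+1}-Ae_t).$$
This is linear approximate message passing, and $a$ estimates its Onsager coefficient $s^{-1}\operatorname{tr}A(\theta I-A)^{-1}$. It cannot be run, since it needs the inverse we are trying to apply. However, $J=N(N-I)^{-1}$, and in this transform the unknown inverse cancels.

The next result shows that the speed of Mem-EPSI cannot come from a good preconditioner. Write $\bar A$ for the restriction of $\lambda_1I-A$ to $v_1^\perp$, and $\operatorname{cond}$ for the ratio of extreme eigenvalues.

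**Proposition 8 (No good preconditioner).** *Fix $v_1$ and a spectrum with $\lambda_1>\lambda_2>\frac34\lambda_1$ that has $m\ge C$ eigenvalues in $[\lambda_1/4,3\lambda_1/4]$. Let $s\ge m$. Consider any rule that maps the row sketch $SD$ to a positive definite matrix $Q$ on $v_1^\perp$. For some $A$ with this spectrum and top eigenvector, with probability at least $1/2$,*
$$\operatorname{cond}(Q\bar A)\ge\chi:=\frac{c\,m\lambda_1}{s(\lambda_1-\lambda_2)}.$$

*Proof.* Fix one such matrix $A_0$, and let $\mathcal E$ be its eigenspace for the $m$ eigenvalues. Choose $e^{c_1m}$ unit vectors $u\in\mathcal E$ at mutual distance at least $1/2$, with $c_1\le1$. Let $R_u$ rotate $v_2$ towards $u$ by the angle $\phi$, where $\phi^2=c_1m/(12s)$. Put $A_u=R_uA_0R_u^\top$.

The rows of $\sqrt s\,SD$ are independent $N(0,A_u)$ vectors. On $\operatorname{span}(v_2)+\mathcal E$, the eigenvalues differ by a factor of at most 4. The Kullback–Leibler divergence from the sketch of $A_0$ is therefore
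$$\frac s2\sum_{i\ne j}(R_u)_{ij}^2\Big(\frac{\lambda_j}{\lambda_i}-1\Big)\le\frac{3s}2\|R_u-I\|_F^2\le3s\phi^2=\frac{c_1m}4,$$
where the sum runs over that subspace. By Fano's inequality, every test for $u$ errs with probability at least $1/2$ for some $u$.

For $u\ne u'$, the squared sine of the angle between $R_uv_2$ and $R_{u'}v_2$ is at least $(\sin^2\phi)/8$. So $x=R_uv_2$ satisfies
$$x^\top\bar A_ux=\lambda_1-\lambda_2,\qquad x^\top\bar A_{u'}x\ge\lambda_1\sin^2\phi/32.$$
The same holds with $u,u'$ exchanged. Hence
$$\chi^2\le\operatorname{cond}(\bar A_u^{-1}\bar A_{u'})\le\operatorname{cond}(Q\bar A_u)\operatorname{cond}(Q\bar A_{u'}).$$
At most one $u$ has $\operatorname{cond}(Q\bar A_u)<\chi$, and selecting it is a test. ∎

**Remark.** For any symmetric $\hat A$ computed from the sketch, the linearization of EPSI at $v_1$ is $I-Q\bar A$ with $Q=V_2^\top(\lambda_1I-\hat A)^{-1}V_2$. A spectral radius $\rho<1$ forces $Q\succ0$ and $\operatorname{cond}(Q\bar A)\le(1+\rho)/(1-\rho)$. So on the matrix of Proposition 8, the factor of EPSI is at least $1-2/\chi$ with probability at least $1/2$, whatever shift or scaling is used. The proposition is not a lower bound for all Krylov methods.

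## 4 Worked Examples

We evaluate the bounds for $k=1$ and a fixed failure probability. We have not run numerical experiments.

**Crowded edge, row sketch.** Let $\lambda_j=1-\sqrt{(j-1)/n}$. Then $d\sim n\log n$, and its largest term is at most $n$. With $s\sim4d$, Theorem 7 gives a factor of at most $\frac12+o(1)$. At the same size, Proposition 8 gives every form of EPSI a worst-case factor of at least $1-O(n^{-1/2}\log n)$. For the square-root edge $\lambda_j=1-((j-1)/n)^{2/3}$, the three entries of Table 1 become $n^{7/3}$, $n^{5/3}$ and $n^{4/3}$.

**Close pair with a power-law tail, Nyström sketch.** Let $\lambda_1=1$, $\lambda_2=1-\gamma$ with $\gamma\le1/4$, and $\lambda_j=j^{-q}$ for $j\ge3$, where $q>1/2$ is fixed. Corollary 5 gives the factor
$$O\big(s^{-q}+s^{-q-1/2}/\gamma\big).$$
For $s\le n/2$, the bound of [XL25] is of order $s^{-q}/\gamma$ when $q>1$. When $q<1$ it is of order $n^{1-q}/(s\gamma)$, which grows with the dimension.

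## 5 Conclusion

With one memory vector per eigenvector, the sketch size that EPSI needs is governed by a sum of squared inverse gaps. This sum plays the role that the number of unknowns plays in least squares.

Three limitations remain. The proofs use Gaussian sketches, which serve as a model for faster embeddings. For $k>1$ the result is local, with an inverse-polynomial radius. The leading constant is identified only for $k=1$ and $\tau=0$.

## A Proof of Lemma 1

**An orthogonal expansion.** Let $D_H$ denote the derivative in a matrix direction $H$, and put $H_j=g_jg_j^\top-I$. Since the determinant is affine along each $g_jg_j^\top$,
$$e^{s(w-1)}f=\prod_j\Big(1-\kappa_j+\frac{\kappa_j}sD_I+\frac{\kappa_j}sD_{H_j}\Big)\det Z\,\Big|_{Z=wI}.$$
For a set $K$ of $m$ indices, put $\kappa_K=\prod_{j\in K}\kappa_j$ and $\Psi_K=\big(\prod_{j\in K}D_{H_j}\big)\det(I)$. By homogeneity,
$$f=\sum_{m\le s}\sum_{|K|=m}\frac{\kappa_K\Psi_K}{s^m}\,\psi_K,\qquad\psi_K=e^{s(1-w)}\prod_{j\notin K}\Big(1-\kappa_j+\frac{\kappa_j}s\partial_x\Big)x^{s-m}\Big|_{x=w}.\tag{6}$$
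The $\psi_K$ are deterministic. The $\Psi_K$ are orthogonal, being multilinear in independent centred matrices. We claim that
$$\mathbb E\Psi_K^2=(m+1)!\,\frac{s!}{(s-m)!}.\tag{7}$$

Take $K=\{1,\dots,m\}$. Then $\Psi_K=\sum\operatorname{sgn}(\pi)\prod_l(H_l)_{i_l,i_{\pi(l)}}$, summed over permutations $\pi$ and distinct $i_1,\dots,i_m$. The covariance is $\mathbb EH_{ij}H_{i'j'}=\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}$.

So $\mathbb E\Psi_K^2$ is a sum over the sets $K'\subseteq K$ of factors whose two indices are exchanged. After the exchange, the row indices are distinct exactly when $\pi(K')=K'$. In that case $\pi$ is inverted on $K'$ and keeps its sign. Each $K'$ thus contributes $\frac{s!}{(s-m)!}|K'|!\,(m-|K'|)!$, and summing gives (7).

**An integral over $2\times2$ unitary matrices.** Let $\phi$ be uniform on $[0,2\pi]$. Independently, let $\zeta$ have density $\frac2\pi(1-|\zeta|^2)$ on the unit disc. Put
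$$\Gamma=e^{\mathrm i\phi}\begin{pmatrix}\zeta&\sqrt{1-|\zeta|^2}\\-\sqrt{1-|\zeta|^2}&\bar\zeta\end{pmatrix},\qquad\langle h\rangle=\frac{s!\,(s+2)!}{2s^{2s}}\,\mathbb E\big[e^{-2\mathrm is\phi}e^{s(w\Gamma_{11}+\bar w\Gamma_{22})}h(\Gamma)\big].$$
For $m\le s$ we have
$$\big\langle\Gamma_{11}^i\Gamma_{22}^j(-\Gamma_{12}\Gamma_{21})^m\big\rangle=\frac{(m+1)!\,s!}{s^{2m}(s-m)!}\,\big[(\partial_x/s)^ix^{s-m}\big]_{x=w}\big[(\partial_x/s)^jx^{s-m}\big]_{x=\bar w},\tag{8}$$
and the left side vanishes for $m>s$.

To see this, expand the exponential. Averaging over $\phi$ and $\arg\zeta$ leaves only the term of degree $s-m-i$ in $w$ and $s-m-j$ in $\bar w$. Then use the beta integral
$$\mathbb E|\zeta|^{2(s-m)}(1-|\zeta|^2)^m=\frac{2(s-m)!\,(m+1)!}{(s+2)!}.$$

Put $Z_j=\operatorname{diag}(\kappa_j,\bar\kappa_j)(I-\Gamma)$, so that
$$\det(I-Z_j)=(1-\kappa_j+\kappa_j\Gamma_{11})(1-\bar\kappa_j+\bar\kappa_j\Gamma_{22})-|\kappa_j|^2\Gamma_{12}\Gamma_{21}.$$
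Equations (6)–(8) give the exact formula
$$\mathbb E|f|^2=e^{s(2-w-\bar w)}\Big\langle\prod_j\det(I-Z_j)\Big\rangle.\tag{9}$$

**The estimate.** Apart from the phase $e^{-2\mathrm is\phi}$, the exponent in (9) is
$$s\operatorname{tr}\Gamma+\sum_j\operatorname{tr}Z_j-\sqrt s\,\big(\xi(1-\Gamma_{11})+\bar\xi(1-\Gamma_{22})\big).$$
Let $\Delta=\|I-\Gamma\|_F$. Since $\Gamma$ is unitary, $\operatorname{Re}\operatorname{tr}\Gamma=2-\Delta^2/2$. The scalar bound $|(1-x)e^x|\le e^{|x|^2/2}$ and Schur's inequality for eigenvalues give
$$|\det(I-Z_j)e^{\operatorname{tr}Z_j}|\le e^{\|Z_j\|_F^2/2}=e^{|\kappa_j|^2\Delta^2/2}.$$
The term containing $\xi$ has modulus at most $\sqrt{2s}\,|\xi|\Delta\le\varepsilon s\Delta^2/4+2|\xi|^2/\varepsilon$. Stirling's formula now yields
$$\mathbb E|f|^2\le Cs^3e^{2|\xi|^2/\varepsilon}\,\mathbb Ee^{-\varepsilon s\Delta^2/4}.$$

Finally, $\Delta^2=4(1-\cos\phi\operatorname{Re}\zeta)$. If $\Delta\le t$, then $|\cos\phi|\ge1-t^2/4$ and $|\operatorname{Re}\zeta|\ge1-t^2/4$. These independent events have probabilities $O(t)$ and $O(t^5)$. So $\mathbb P(\Delta\le t)\le Ct^6$, and $\mathbb Ee^{-\varepsilon s\Delta^2/4}\le C(\varepsilon s)^{-3}$. ∎

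## B Proof of Theorem 7

We use Section 2.1 for $\Lambda_2$ at the shift $\theta=\lambda_1$. Put $\nu=-\beta/\|\beta\|$, so that $\|\nu\|_\infty\to0$. Define
$$F_\nu(y,\xi)=f(y\sqrt s\,\nu,\xi)\qquad(|y|<1,\ \xi\in\mathbb C).$$
By Lemma 1 and Montel's theorem, these random holomorphic functions are tight. We show that their limits do not depend on $\nu$, and then evaluate them for a convenient $\nu$.

**Step 1: Taylor coefficients.** Put $\mathsf D=\sqrt s-\partial_x/\sqrt s$. Taylor's formula at $x=1$ rewrites (6) as the formal series
$$\psi_K=\exp\Big(-\xi\mathsf D+y\mathsf D\sum_{j\in K}\nu_j-\sum_{l\ge2}\frac{(y\mathsf D)^l}l\sum_{j\notin K}\nu_j^l\Big)x^{s-m}\Big|_{x=1}.$$
For fixed $l,m$, the numbers $\mathsf D^lx^{s-m}|_{x=1}$ converge. Indeed, their exponential generating function is $e^{t\sqrt s}(1-t/\sqrt s)^{s-m}\to e^{-t^2/2}$.

Uniformly over $|K|=m$, we have $\sum_{j\in K}\nu_j\to0$ and $\sum_{j\notin K}\nu_j^2\to1$, while the higher power sums tend to zero. So each coefficient of $\psi_K$ converges, uniformly in $K$, to a universal constant.

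By orthogonality and (7), each Taylor coefficient of $F_\nu$ is therefore, up to $o(1)$ in $L^2$, a universal finite linear combination of the variables
$$Q_m=s^{-m/2}\sum_{|K|=m}\nu_K\Psi_K .$$

**Step 2: Universality.** As in [MOO10], replace the $H_j$ one at a time by independent Gaussian symmetric matrices $G_j$ with the same covariance. At each replacement, $(Q_1,\dots,Q_m)$ is affine in the matrix being replaced. Its linear part has second moment $O_m(\nu_j^2)$ by (7), and hence third absolute moment $O_m(|\nu_j|^3)$ by hypercontractivity. For a test function with three bounded derivatives, the total change in expectation is $O_m(\|\nu\|_\infty)$.

Let $\Psi$ be the symmetric $m$-linear form that defines $\Psi_K$. After the replacement, $Q_m$ is the multiple Wiener integral with kernel $\nu^{\otimes m}\otimes\Psi/(m!\,s^{m/2})$, restricted to distinct indices. By the Wiener isometry and (7), removing this restriction changes it by at most $(m+1)\binom m2\|\nu\|_\infty^2$ in mean square.

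The unrestricted integrals are fixed polynomials in $\sum_j\nu_jG_j$, whose law depends only on $s$. So if $\nu'$ is any other sequence of unit vectors with $\|\nu'\|_\infty\to0$, then $F_\nu$ and $F_{\nu'}$ have the same subsequential limits in law.

**Step 3: The limits.** Let $\nu'$ have $s^2$ entries equal to $1/s$. Then
$$\Phi=\Big(1+\frac\xi{\sqrt s}\Big)I+\frac{y^2I+y\,\Xi}{1-y/\sqrt s},\qquad\Xi=s^{-3/2}\sum_{j\le s^2}H_j .$$
The singular values of an $s\times s^2$ standard Gaussian matrix lie in $s\pm(\sqrt s+t)$ with probability at least $1-2e^{-t^2/2}$ [DS01]. Thus $\|\Xi\|\le2+o(1)$ in probability. The spectral distribution of $\Xi$ tends to the semicircle law $\mu$ on $[-2,2]$ [BY88].

For $|y|<1$ and $x\in[-2,2]$ we have $1+yx+y^2\ne0$. So $F_{\nu'}$ has no zero on a given compact set, with probability tending to one. Since $F_{\nu'}(0,0)=1$, Hurwitz's theorem shows that every limit $F$ is almost surely zero-free.

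Also $\partial_\xi^2\log f=-s^{-1}\operatorname{tr}\Phi^{-2}$. The generating function of the Chebyshev polynomials of the second kind gives
$$-\partial_\xi^2\log F=\int\frac{d\mu(x)}{(1+yx+y^2)^2}=\frac1{1-y^2}.\tag{10}$$
By Step 2, on each compact set $F_\nu$ is zero-free with probability tending to one, its logarithmic derivatives are tight, and (10) holds for it up to $o(1)$ in probability.

**Step 4: The computed parameters.** Put $y_1=\sqrt{d/s}$ and $\Phi_1=\Phi(-\beta,0)$. With probability tending to one, $F_\nu(y,0)\ne0$ for $y\in[0,y_1]$, and so $\Phi_1\succ0$ by continuity. By (3), $s^{-1}\operatorname{tr}\Phi_1^{-1}=1+O_P(s^{-1/2})$.

Where $\Phi_1+xI\succ0$, the function $h(x)=s/\operatorname{tr}(\Phi_1+xI)^{-1}$ satisfies $h'\ge1$, by Cauchy–Schwarz. The calibration is the equation $h(\xi_1/\sqrt s)=1$, so $\xi_1$ is tight. Also $\xi_0=0$, since $W=0$. Evaluating (10) at $(y_1,\xi_1)$ gives $\omega\to1-b$.

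**Step 5: The spectral radius.** By (5), the zeros of $\det B(z)$ are those of $z\mapsto f(-z\beta,z\xi_1)$. Steps 3 and 4 show that they satisfy $|z|\ge b^{-1/2}-o(1)$ in probability.

The nonzero eigenvalues of $J_1$ are $1/(1-z)$ at these zeros. Up to $o(1)$, each damped eigenvalue is therefore either $b$ or $(1-bz)/(1-z)$. This Möbius map sends the circle $|z|=b^{-1/2}$ to the circle of radius $\sqrt b$, and its exterior to the interior. This proves the upper bound.

Finally, suppose all $\beta_j$ equal $\beta_*$. Then $a\beta_*=d/s+\beta_*\xi_1/\sqrt s\to b$. Let $\sigma>0$ be an eigenvalue of $s^{-1}\sum_jg_jg_j^\top$. By (4), both roots of
$$(1+za)(1+z\beta_*)=z\beta_*\sigma$$
are zeros of $\det B$. Their product tends to $1/b$, so both moduli tend to $b^{-1/2}$. The corresponding damped eigenvalues have moduli tending to $\sqrt b$. ∎
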